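# Minimax Rates for Smooth Nondegenerate Problems with Almost Sure Constraints

Claude

*Autonomous unpublished manuscript*

### With a One-Pass Extrapolated Penalty Method

**Abstract.** We minimize a strongly convex function under an almost sure affine constraint, given $n$ independent samples of the constraint. The constraint is driven by an unobserved parameter of dimension at most $m$. The density of the parameter is of class $C^r$, the problem data are of class $C^{r+2}$, and the solution is uniformly nondegenerate. For $m\ge6$, at least two decision variables and every $r>0$, we show that the minimax rate is $n^{-(r+1)/(2r+m)}$ for the distance to the solution, and $n^{-(r+2)/(2r+m)}$ for objective error plus worst-case violation. For known $m\ge 2$ and $r>2$, both rates are attained in one pass by a fixed signed combination of finitely many penalty SGD runs. For $m\ge5$, both rates are polynomially better than those of solving the sampled problem exactly.

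## 1 Introduction

An almost surely constrained problem asks for

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad g(x):=\langle a,x\rangle+b\le0\quad\text{almost surely (a.s.)},\tag{P}$$

where $f$ is strongly convex and $(a,b)=(a(\xi),b(\xi))$ depends on a random parameter $\xi$. A system of random inequalities takes this form if we draw one row at random. A method receives $n$ independent copies of $(a,b)$. It does not observe $\xi$ and does not know the law of $(a,b)$. We write $x^\star$ for the solution, $f^\star$ for the optimal value, and

$$V(x):=\operatorname{ess\,sup}\,g(x)_+$$

for the *worst-case violation*.

Miri Lavasani [Mir26] studies stochastic gradient descent (SGD) on penalized versions of (P), assuming Slater's condition and a compactly supported $\xi$ with density bounded below. The error is split into a *surrogate error*, from the penalized minimizer to $x^\star$, and a *tracking error*, from the iterate to the penalized minimizer. The surrogate error is to be controlled by a Hoffman inequality in expectation. That inequality does not follow from these assumptions.

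**Example 1.1 (A curved feasible set).** Let $m\ge2$, and let $\xi=(\xi_1,\xi')$ be uniform on the product of $[-1,1]$ and the unit ball of $\mathbb R^{m-1}$. On $\mathbb R^2$, set

$$f(x)=\tfrac12\|x\|^2-x_1,\qquad g(x)=x_1+\xi_1x_2-\|\xi\|^2 .$$

Then $x^\star=0$, and $(-1,0)$ is a Slater point. By symmetry, $f+\frac\gamma2\mathbb E\,g_+^2$ is minimized at a point $(t,0)$, where

$$1-t=\gamma\,\mathbb E(t-\|\xi\|^2)_+=c_m\gamma\, t^{1+m/2}.$$

This point has distance $t$ from the feasible set, while its expected violation is $c_mt^{1+m/2}$. This contradicts [Mir26, Lemma 3.10]. The surrogate error has order $\gamma^{-2/(m+2)}$, rather than the order $\gamma^{-1}$ used in [Mir26, Theorem 3.18].

The cause is that constraints within $\varepsilon$ of being active have probability about $\varepsilon^{m/2}$. We therefore ask:

*How accurately can any method solve (P) from $n$ sampled constraints, and can penalty SGD reach that accuracy?*

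We answer both questions for smooth nondegenerate problems with $m\ge6$, the second when $r>2$. The idea is to keep the penalty mild, so that many samples contribute to it. The resulting surrogate error is large but predictable, and it can be cancelled.

**Related literature.** Standard rates for stochastic penalty and random projection methods assume finitely many constraints [NT20; LGA22], linear regularity (see [Ned11; BH16]), or a square-integrable multiplier [Fer+19]. Example 1.1 has none of these properties. For a continuum of constraints, the usual method is the *scenario approach* [CC05], which solves the sampled problem exactly. Its known objective error bounds have exponents of order $1/m$ [MSL15]. See [WHZ18] for first-order methods with constraint sampling.

Our method combines known ideas. Extrapolation along a penalty path goes back to Fiacco and McCormick [FM68]. The exponential penalty path of a finite linear program is analyzed in [CS94], and Bach [Bac21] applies extrapolation to Nesterov smoothing. Our penalty is close to the softplus penalty of [LGA22]. Our tracking argument follows the averaging analyses of [PJ92; Bac14].

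For $d=1$, problem (P) is endpoint estimation. There Hall [Hal82] showed that estimators using many extremes improve on those using a bounded number, and [GGS12] uses high-order moments for the same task. For support curves see [HNS97]. In (P), the active constraints and their normals are unknown as well.

**Outline.** Section 2 defines the problem class. Section 3 proves the upper bounds and Section 4 the lower bounds.

**Contributions.** On the class of Section 2, with known smoothness $r$ and dimension bound $m$, we prove the following rates.

| Method | Distance to $x^\star$ | Objective error and violation |
|---|---|---|
| One pass of penalty SGD, $r>2$, $m\ge2$ (Theorem 3.1) | $\lesssim n^{-\frac{r+1}{2r+m}}$ | $\lesssim n^{-\frac{r+2}{2r+m}}$ |
| Batch version, $r>0$, $f$ known (Theorem 3.8) | $\lesssim n^{-\frac{r+1}{2r+m}}$ | $\lesssim n^{-\frac{r+2}{2r+m}}$ |
| Any method, worst case, $r>0$, $m\ge6$, $d\ge2$ (Theorem 4.1) | $\gtrsim n^{-\frac{r+1}{2r+m}}$ | $\gtrsim n^{-\frac{r+2}{2r+m}}$ |
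| Scenario approach on Example 1.1 (Proposition 4.3) | $\gtrsim n^{-1/m}$ | $\gtrsim n^{-2/m}$ |

The optimal exponents tend to those of the scenario approach as $r\to0$, and to $1/2$ as $r\to\infty$. The constants depend on $d$, $m$, $r$ and the bounds defining the class, and may be large.

## 2 Preliminaries

### 2.1 Smooth Nondegenerate Problems

For $s>0$, the $C^s$ norm bounds all derivatives of order at most $\lceil s\rceil-1$, and the Hölder constants of the highest ones with exponent $s-\lceil s\rceil+1$. The *Taylor polynomial* of a $C^s$ function is the one of degree $\lceil s\rceil-1$. Fix integers $d,m\ge1$ and reals $r>0$, $K\ge1$.

**Standing assumption 1.**

1. The function $f$ is $K^{-1}$-strongly convex, and $\nabla f$ is $K$-Lipschitz.
2. We have $\|x^\star\|\le K$ and $\|a\|\le K$ a.s. On the ball of radius $1/K$ around $x^\star$, the $C^{r+2}$ norm of $f$ is at most $K$.
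3. Each new constraint is independent of the past. Given the past, a stochastic gradient $\tilde\nabla f(x)$ has mean $\nabla f(x)$ and variance at most $K(1+\|x\|^2)$.

**Standing assumption 2.** The law of $(a,b)$ is a sum $\nu_0+\nu_1+\dots+\nu_J$ of nonnegative measures, with $J\le d$, such that:

1. $g(x^\star)\le-1/K$ holds $\nu_0$-almost everywhere.
2. For $j\ge1$, $\nu_j$ is the image of $\rho_j(z)\,dz$ on the closed unit ball $U_j\subset\mathbb R^{m_j}$ under a map $(a_j,b_j)$, where $0\le m_j\le m$. The $C^{r+2}$ norm of this map and the $C^r$ norm of $\rho_j$ are at most $K$, and $\rho_j\ge1/K$. If $m_j=0$, then $\nu_j$ is an atom.
3. The function $g_j(x,z):=\langle a_j(z),x\rangle+b_j(z)$ satisfies $g_j(x^\star,0)=0$, $\nabla_zg_j(x^\star,0)=0$, and $\nabla_z^2g_j(x^\star,\cdot)\preceq-K^{-1}I$ on $U_j$.
4. The matrix with columns $a_j^\star:=a_j(0)$ has smallest singular value at least $1/K$, and $\nabla f(x^\star)+\sum_j\lambda_j^\star a_j^\star=0$ with all $\lambda_j^\star\ge1/K$.

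We denote this class by $\mathcal C=\mathcal C(d,m,r,K)$. Standing assumption 2 is a quantitative form of the usual local hypotheses of semi-infinite programming: the reduction ansatz, linear independence and strict complementarity [HK93]. The algorithm does not know the decomposition.

If $w$ is uniform on a disc in $\mathbb R^2$, then $\|w\|^2$ is uniform on an interval. The class therefore includes active parameters on the boundary of the support, with each one-sided coordinate counting as two dimensions. This covers versions of both applications in [Mir26].

**Example 2.1 (Inventory control).** Suppose the demands have a positive $C^r$ density on a compact box and the cost is a strongly convex quadratic. The $k$-th stock constraint is tightest when the first $k$ demands are maximal. Writing each of them as its maximum minus $\|w_i\|^2$ gives a chart of dimension $2k$. The normals are rows of an invertible triangular matrix. Under strict complementarity, the problem lies in $\mathcal C$ for some $K$.

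**Example 2.2 (Maximal margin classification).** Minimize $\frac12\|x\|^2$ subject to $\langle Y,x\rangle\ge1$ a.s. Suppose $Y$ has a positive $C^r$ density on a convex body that excludes the origin and has a positively curved $C^{r+2}$ boundary. Only the point nearest the origin is active. Using $d-1$ boundary coordinates and the depth $\|w\|^2$ gives a problem in $\mathcal C$, for some $K$, with $m=d+1$.

Throughout, constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,m,r,K$. Estimates hold for $n$ large and $\delta$ small, with thresholds depending on the same quantities. Limits are uniform over $\mathcal C$.

### 2.2 Norms and Inequalities

Errors normal to the active constraints will be smaller than tangential errors. We record both with the norm

$$|v|_h:=\|v\|+h^{-1}\sum_{j=1}^J|\langle a_j^\star,v\rangle|,\qquad h>0.$$

**Proposition 2.3.** *For all $x\in\mathbb R^d$ and $h>0$,*
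$$|f(x)-f^\star|+V(x)\lesssim h\,|x-x^\star|_h+\|x-x^\star\|^2 .$$

*Proof.* Put $v=x-x^\star$. Then $f(x)-f^\star=-\sum_j\lambda_j^\star\langle a_j^\star,v\rangle+O(\|v\|^2)$, and $\lambda^\star_j\lesssim1$. For $j\ge1$,

$$g_j(x,z)\le-\frac{\|z\|^2}{2K}+\langle a_j^\star,v\rangle+C\|z\|\|v\|\le\langle a_j^\star,v\rangle+C\|v\|^2.\tag{2.1}$$

Under $\nu_0$, we have $g(x)\le-1/K+K\|v\|\le C\|v\|^2$. □

We also use Le Cam's two-point bound [Tsy09, Chapter 2].

**Proposition 2.4.** *Let $P_0,P_1$ have densities $p_0,p_1$, and let $A_0,A_1$ be disjoint. Every estimator $\hat x$ based on $n$ samples satisfies*
$$\max_{i}P_i^n(\hat x\notin A_i)\ge\tfrac12\big(1-\mathrm{TV}(P_0^n,P_1^n)\big).$$
*Moreover, $\mathrm{TV}(P_0^n,P_1^n)^2\le n\int(\sqrt{p_0}-\sqrt{p_1})^2$.*

## 3 An Extrapolated Penalty Method

Put $q:=\lceil r/2\rceil+1$, and define weights $\beta_0,\dots,\beta_M$ by the polynomial identity

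$$\sum_{i=0}^M\beta_iS^i=\prod_{p=1}^q\Big(\frac{1-2^{-p}S}{1-2^{-p}}\Big)^{p+1}.\tag{3.1}$$

They depend only on $r$ and sum to one. We take $n$ divisible by four, discarding up to three samples.

**Algorithm 1 (Extrapolated penalty SGD).** Set

$$h_n:=n^{-1/(2r+m)},\qquad\delta_i:=2^ih_n^2,\qquad\gamma:=h_n^{-m}\log n,\qquad\tau:=\frac{(\log n)^2}{n}.$$

For $i=0,\dots,M$, start at $x^i_0=0$. On receiving the constraint $(a^k,b^k)$, $k=0,\dots,n-1$, update

$$x^i_{k+1}:=x^i_k-\tau\Big(\tilde\nabla f(x^i_k)+\min\Big\{\exp\Big(\frac{\langle a^k,x^i_k\rangle+b^k}{\delta_i}\Big),\gamma\Big\}\,a^k\Big).$$

Return $\hat x_n:=\sum_i\beta_i\bar x^i$, where $\bar x^i:=\frac2n\sum_{k=n/2+1}^nx^i_k$.

Each run is penalty SGD with batch size one. Its penalty is an exponential continued linearly once its slope reaches $\gamma$. The method stores $O(r^2)$ vectors and no past constraints, and it does not use $K$.

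**Theorem 3.1.** *Let $m\ge2$ and $r>2$. For every problem in $\mathcal C$,*
$$\mathbb E\|\hat x_n-x^\star\|\lesssim n^{-\frac{r+1}{2r+m}},\qquad\mathbb E\big(|f(\hat x_n)-f^\star|+V(\hat x_n)\big)\lesssim n^{-\frac{r+2}{2r+m}}.$$

Let $y_\delta$ be the minimizer of the strongly convex function

$$F_\delta(x):=f(x)+\delta\,\mathbb E\,e^{g(x)/\delta}.$$

Following [Mir26], we split the error into a tracking error and a surrogate error:

$$\hat x_n-x^\star=\sum_i\beta_i(\bar x^i-y_{\delta_i})+\Big(\sum_i\beta_iy_{\delta_i}-x^\star\Big).\tag{3.2}$$

When $\delta$ is fixed, we write $y:=y_\delta$, $h:=\sqrt\delta$ and $L:=\log(1/h)$.

### 3.1 Bounding the Surrogate Error

**Theorem 3.2.** *For every $r>0$, we have $\|y_\delta-x^\star\|\lesssim h$ and*
$$\Big|\sum_{i=0}^M\beta_i\,y_{2^i\delta}-x^\star\Big|_h\lesssim h^{r+1}.$$

We will rewrite the optimality condition for $y$ as a finite system that stays regular at $h=0$. For $x$ near $x^\star$, the function $g_j(x,\cdot)$ is uniformly strongly concave. Its maximizer $z_j(x)$ and its maximum $G_j(x)$ satisfy

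$$\|z_j(x)\|\lesssim\|x-x^\star\|,\qquad G_j(x)-g_j(x,z)\asymp\|z-z_j(x)\|^2.\tag{3.3}$$

Define

$$Z_j(x,h):=h^{-m_j}\int_{U_j}e^{(g_j(x,z)-G_j(x))/h^2}\rho_j(z)\,dz.$$

Let $\mu_{j,x,h}$ be the probability measure with density proportional to this integrand, and let $\bar a_j(x,h):=\int a_j\,d\mu_{j,x,h}$. Comparison with Gaussian integrals, using (3.3), gives

$$Z_j\asymp1,\qquad\Big(\int\|a_j-a_j^\star\|^2\,d\mu_{j,x,h}\Big)^{1/2}\lesssim h+\|x-x^\star\|.\tag{3.4}$$

For $\lambda\in(0,\infty)^J$ and $s\in\mathbb R$, set

$$\Phi(x,\lambda;h,s):=\begin{pmatrix}\nabla f(x)+\sum_j\lambda_j\bar a_j(x,h)\\[2pt]\big(G_j(x)-h^2\log\frac{\lambda_j}{Z_j(x,h)}-m_js\big)_{j\le J}\end{pmatrix}.$$

**Lemma 3.3.** *Let $\lambda_j^\delta:=\int e^{g(y)/\delta}\,d\nu_j$. Then $(y,\lambda^\delta)\to(x^\star,\lambda^\star)$ as $\delta\to0$, and*
$$\Phi(y,\lambda^\delta;h,h^2L)=\big(O(e^{-c/\delta}),\,0\big).$$

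*Proof.* Feasibility of $x^\star$ gives $F_\delta(y)\le F_\delta(x^\star)\le f^\star+\delta$. Hence $f(y)\le f^\star+\delta$. By strong convexity, $\|y\|\lesssim1$ and $\delta\,\mathbb Ee^{g(y)/\delta}\lesssim1$.

For $\|z\|\le\delta$, we have $g_j(y,z)\ge\langle a_j^\star,y-x^\star\rangle-C\delta$, and these $z$ carry mass at least $c\delta^m$. Therefore $\langle a_j^\star,y-x^\star\rangle\le C\delta L$. Strong convexity now yields

$$\frac{\|y-x^\star\|^2}{2K}\le f(y)-f^\star+\sum_j\lambda_j^\star\langle a_j^\star,y-x^\star\rangle\le C\delta L.$$

So $y\to x^\star$, and $\nu_0$ contributes $O(e^{-c/\delta})$ to $\nabla F_\delta(y)=0$. This proves the claim for the first block of $\Phi$. By (3.4), $\bar a_j(y,h)\to a_j^\star$, so linear independence gives $\lambda^\delta\to\lambda^\star$. The second block vanishes because

$$\lambda_j^\delta=h^{m_j}Z_j(y,h)\,e^{G_j(y)/\delta}.\tag{3.5}$$

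□

Next we approximate $\Phi$ by an infinitely differentiable system.

**Lemma 3.4.** *On a neighborhood of $(x^\star,0)$ of uniform size, there are $C^\infty$ functions $\tilde f(x)$, $\tilde G_j(x)$, $\tilde Z_j(x,h)\asymp1$ and $\tilde A_j(x,h)$, with uniformly bounded derivatives of each order, such that:*

1. *$\tilde Z_j$ and $\tilde A_j$ are even in $h$, $\tilde G_j$ is convex, and $\tilde A_j(x,0)=\nabla\tilde G_j(x)$.*
2. *$\tilde G_j(x^\star)=0$, $\nabla\tilde G_j(x^\star)=a_j^\star$, and $\tilde f$ agrees with $f$ to second order at $x^\star$.*
3. *For $h>0$ and $\eta:=h+\|x-x^\star\|$,*
$$\|\nabla f-\nabla\tilde f\|+\|\bar a_j-\tilde A_j\|\lesssim\eta^{r+1},\qquad|G_j-\tilde G_j|\lesssim\eta^{r+2},\qquad|Z_j-\tilde Z_j|\lesssim\eta^r.$$

*Proof.* Let $\tilde f$ be the Taylor polynomial of $f$ at $x^\star$. It has the stated properties. Atoms need no modification, so fix $j$ with $m_j\ge1$ and drop the index.

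*Construction.* Let $\tilde a,\tilde b$ be the Taylor polynomials of $a,b$ at $0$, and let $\tilde g(x,z):=\langle\tilde a(z),x\rangle+\tilde b(z)$. Choose a uniform $\varepsilon>0$ such that, on $\|z\|\le\varepsilon$ and for $x$ near $x^\star$, the function $\tilde g(x,\cdot)$ is uniformly strongly concave and the Taylor polynomial of $\rho$ is at least $1/(2K)$. Let $\tilde\rho$ be that polynomial times a smooth nonnegative cutoff, equal to one on $\|z\|\le\varepsilon/2$ and supported in $\|z\|<\varepsilon$.

Let $\tilde z(x)$ and $\tilde G(x)$ be the maximizer and the maximum of $\tilde g(x,\cdot)$ on $\|z\|\le\varepsilon$. Both are smooth near $x^\star$, and $\tilde z(x^\star)=0$. The function $\tilde G$ is convex, with $\nabla\tilde G=\tilde a(\tilde z)$. Define

$$\tilde Q(w):=-\int_0^1(1-t)\,w^\top\nabla_z^2\tilde g(x,\tilde z(x)+thw)\,w\,dt,\qquad\tilde I(w):=e^{-\tilde Q(w)}\tilde\rho(\tilde z(x)+hw),$$

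$$\tilde Z:=\int\tilde I(w)\,dw,\qquad\tilde A:=\tilde Z^{-1}\int\tilde a(\tilde z(x)+hw)\,\tilde I(w)\,dw.$$

These formulas also make sense for $h\le0$. On the support of $\tilde I$, we have $\tilde Q(w)\ge c\|w\|^2$. So every derivative of the integrands in $(x,h)$ is bounded by a polynomial in $\|w\|$ times $e^{-c\|w\|^2}$, which gives smoothness. Replacing $w$ by $-w$ gives evenness. Items 1 and 2 follow.

*Approximation.* For $l=0,1,2$, Taylor's theorem gives $\|\nabla_z^l(g-\tilde g)\|\lesssim\|z\|^{r+2-l}$. Both maximizers are $O(\eta)$. Hence $|G-\tilde G|\lesssim\eta^{r+2}$ and, by strong concavity, $\|z(x)-\tilde z(x)\|\lesssim\eta^{r+1}$.

The substitution $z=z(x)+hw$ expresses $Z$ and $\bar a$ by the formulas above without tildes. In both versions, the region $h\|w\|>\varepsilon/4$ contributes $O(e^{-c/h^2})$. On the remaining region,

$$|Q-\tilde Q|+|\rho(z(x)+hw)-\tilde\rho(\tilde z(x)+hw)|\lesssim\eta^r(1+\|w\|)^{r+2}.$$

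Since $Q,\tilde Q\ge c\|w\|^2$ there, we obtain

$$|Z-\tilde Z|\lesssim\eta^r,\qquad\int(1+\|w\|)\,\big|I/Z-\tilde I/\tilde Z\big|\,dw\lesssim\eta^r.\tag{3.6}$$

On the same region, $\|a(z(x)+hw)-\tilde a(\tilde z(x)+hw)\|\lesssim\eta^{r+1}(1+\|w\|)^{r+2}$. So replacing $a(z(x)+hw)$ by $\tilde a(\tilde z(x)+hw)$ changes $\bar a$ by $O(\eta^{r+1})$. The new integrand is within $O(h\|w\|)$ of the constant $\tilde a(\tilde z(x))$. Both normalized densities integrate to one, so by (3.6) replacing $I/Z$ by $\tilde I/\tilde Z$ costs $O(h\eta^r)$. This proves item 3. □

*Proof of Theorem 3.2.* Define $\tilde\Phi$ like $\Phi$, using the functions of Lemma 3.4. It is smooth, even in $h$, and vanishes at $(x^\star,\lambda^\star;0,0)$. Its Jacobian in $(x,\lambda)$ at that point is

$$\begin{pmatrix}W&A\\A^\top&0\end{pmatrix},\qquad W=\nabla^2f(x^\star)+\sum_j\lambda_j^\star\nabla^2\tilde G_j(x^\star)\succeq K^{-1}I,\qquad A=(a_1^\star,\dots,a_J^\star).$$

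This matrix has a uniformly bounded inverse. The implicit function theorem gives a smooth solution $(X,\Lambda)(h,s)$ of $\tilde\Phi=0$, which is even in $h$ by uniqueness. In a uniform neighborhood, it also gives

$$\|(x,\lambda)-(X,\Lambda)(h,s)\|\lesssim\|\tilde\Phi(x,\lambda;h,s)\|.$$

Take $s=h^2L$, and put $\Delta:=\|(y,\lambda^\delta)-(X,\Lambda)\|$. Then $\eta=h+\|y-x^\star\|\lesssim h+\Delta$. Lemmas 3.3 and 3.4 yield

$$\tilde\Phi(y,\lambda^\delta;h,s)=\big(O(\eta^{r+1}),\,O(\eta^{r+2})\big).\tag{3.7}$$

Thus $\Delta\lesssim(h+\Delta)^{r+1}$. Since $\Delta\to0$ and $r>0$, we get $\Delta\lesssim h^{r+1}$ and $\|y-x^\star\|\lesssim h$.

Subtracting the equation for $(X,\Lambda)$ from the second block of (3.7) gives $|\tilde G_j(y)-\tilde G_j(X)|\lesssim h^{r+2}+h^2\Delta$. Between $X$ and $y$, we have $\nabla\tilde G_j=a_j^\star+O(h)$. Hence $|\langle a_j^\star,y-X\rangle|\lesssim h^{r+2}$, and so $|y-X|_h\lesssim h^{r+1}$.

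Now expand $X(h,s)$ to order $2q+1$. Only monomials $h^{2k}s^l$ occur, and at $s=h^2L$ these are multiples of $\delta^{k+l}(\log\delta)^l$. The remainder and the monomials with $k+l>q$ are $O(\delta^q)=O(h^{r+2})$. So there are vectors $c_{pl}$, independent of $\delta$, with

$$\Big|y_\delta-x^\star-\sum_{p=1}^q\sum_{l=0}^pc_{pl}\,\delta^p(\log\delta)^l\Big|_h\lesssim h^{r+1}.$$

Let $S$ act on functions of $\delta$ by doubling the argument. On $\delta^p$ times a polynomial in $\log\delta$, the operator $1-2^{-p}S$ lowers the degree of the polynomial. Therefore the operator (3.1) annihilates the double sum and fixes $x^\star$. The norms $|\cdot|_{2^{i/2}h}$, $i\le M$, are uniformly equivalent, which completes the proof. □

### 3.2 Bounding the Tracking Error

Fix one run, and write $\delta=\delta_i$ and $\bar x=\bar x^i$. Then

$$n^{-1}\asymp h^{2r+m},\qquad L\asymp\log n,\qquad\tau\asymp L^2h^{2r+m},\qquad\gamma\asymp Lh^{-m}.$$

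**Theorem 3.5.** *If $m\ge2$ and $r>2$, then $\mathbb E|\bar x-y|_h\lesssim h^{r+1}$ and $\mathbb E\|\bar x-y\|^2\lesssim L^2h^{2r}$.*

The gradient noise is largest in the directions where $F_\delta$ is most curved, so we measure errors using its Hessian. Define

$$\omega:=e^{g(y)/\delta},\qquad\sigma:=(-g(y)/\delta)_+,\qquad H:=\nabla^2f(y)+\delta^{-1}\mathbb E(\omega\,aa^\top),$$

and set $\|v\|_H^2:=v^\top Hv$ and $\|v\|_*^2:=v^\top H^{-1}v$. Note that $\|v\|_*\lesssim\|v\|$.

**Lemma 3.6.** *For every $r>0$:*

1. *$\omega\lesssim h^{-m}$ a.s., $\mathbb E\omega^2\lesssim h^{-m}$, and $\mathbb E(\omega^2\|a\|_*^2)\lesssim h^{2-m}$.*
2. *$\|v\|_H\asymp|v|_h$.*
3. *$\|a\|_*\lesssim h\sqrt{L+\sigma}$ a.s.*

*Proof.* Under $\nu_0$, we have $\omega\le e^{-c/\delta}$. Under $\nu_j$, (3.5) gives $\omega\le e^{G_j(y)/\delta}\asymp h^{-m_j}$. Moreover, $\mathbb E\omega\lesssim1$ and

$$\mathbb E(\omega\|a\|_*^2)=\operatorname{tr}\big(H^{-1}\mathbb E(\omega\,aa^\top)\big)\le d\delta.$$

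This proves item 1.

For item 2, the contribution of $\nu_0$ to $H$ is exponentially small. Hence

$$\|v\|_H\asymp\|v\|+h^{-1}\sum_j\|\langle a_j,v\rangle\|_{L^2(\mu_{j,y,h})}.$$

By (3.4) and Theorem 3.2, the $j$-th norm in the sum is $|\langle a_j^\star,v\rangle|+O(h\|v\|)$.

For item 3, (3.5) gives $G_j(y)\le C\delta L$. Under $\nu_j$, (3.3) then implies $\|z\|\lesssim h\sqrt{L+\sigma}$. By item 2,

$$|\langle a,v\rangle|\le|\langle a_j^\star,v\rangle|+C\|z\|\|v\|\lesssim h\sqrt{L+\sigma}\,\|v\|_H.$$

Under $\nu_0$, we have $\sigma\gtrsim h^{-2}$ and the bound is immediate. □

By item 1, $\gamma\ge3\omega$ a.s. for large $n$. At a point $x=y+v$, put

$$u:=\langle a,v\rangle/\delta,\qquad\psi:=\min\{e^u,\gamma/\omega\}-1.$$

The step direction is $\mathcal S(v):=\tilde\nabla f(y+v)+\omega(1+\psi)a$. Since $\nabla F_\delta(y)=0$, its mean is

$$T(v)=\nabla f(y+v)-\nabla f(y)+\mathbb E(\omega\psi a).$$

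As $u\psi\ge0$, the quantity $D(v):=\langle v,T(v)\rangle$ dominates two nonnegative terms:

$$D(v)\ge\|v\|^2/K+\delta\,\mathbb E(\omega u\psi).\tag{3.8}$$

The next lemma holds for all $v$, so we do not need to localize the iterates.

**Lemma 3.7.** *Let $m\ge2$ and $r>2$, and put $R(v):=T(v)-Hv$. For all $v\in\mathbb R^d$,*

$$\mathbb E\|\mathcal S(v)\|^2\lesssim h^{-m}+\frac\gamma\delta D(v),\qquad\mathbb E\|\mathcal S(v)-T(v)\|_*^2\lesssim h^{2-m}+\frac\gamma\delta D(v),$$

$$\|R(v)\|_*\lesssim\frac{\sqrt L}{h}D(v)+h^2\|v\|.$$

*Proof.* The function $t\mapsto\min\{e^t,\gamma\}$ is nondecreasing and $\gamma$-Lipschitz. Hence $(\omega\psi)^2\le\gamma\,\omega u\psi$, and (3.8) gives $\mathbb E(\omega\psi)^2\le\gamma D(v)/\delta$. Also, $\mathbb E\|\tilde\nabla f(y+v)\|^2\lesssim1+\|v\|^2$. With Lemma 3.6, these estimates give the first two claims.

For the third, write

$$R(v)=\big(\nabla f(y+v)-\nabla f(y)-\nabla^2f(y)v\big)+\mathbb E\big(\omega(\psi-u)a\big).$$

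The first bracket is $O(\|v\|^2)=O(D(v))$. This follows from Taylor's theorem if $\|v\|\le1/(2K)$, and from Lipschitz continuity of $\nabla f$ otherwise.

Next, we claim that

$$|\psi-u|\le u\psi.\tag{3.9}$$

If $e^u\le\gamma/\omega$, this follows from $u\le e^u-1\le ue^u$. Otherwise $u\ge1$ and $\psi\ge1$, so $|\psi-u|\le\max\{u,\psi\}\le u\psi$.

We bound $\omega|\psi-u|\,\|a\|_*$ in three cases.

- If $\sigma\le8L$, then (3.9) and Lemma 3.6 give the bound $Ch\sqrt L\,\omega u\psi$.
- If $\sigma>8L$ and $u\le\sigma/2$, then $\omega=e^{-\sigma}$ and $|\psi|\le|u|e^{\sigma/2}$. The bound is $Ce^{-\sigma/2}|u|\lesssim h^4|u|\lesssim h^2\|v\|$.
- If $\sigma>8L$ and $u>\sigma/2$, then $\|a\|_*\lesssim h\sqrt\sigma\lesssim hu$. So $\omega\psi\|a\|_*\lesssim h\,\omega u\psi$, while $\omega u\|a\|_*\lesssim h^8u\lesssim h^2\|v\|$.

Taking expectations and using (3.8) proves the claim. □

*Proof of Theorem 3.5.* Let $v_k:=x^i_k-y$, $N:=n/4$ and $\epsilon^2:=\tau h^{-m}\asymp L^2h^{2r}$. Since $\tau\gamma/\delta\asymp L^3h^{2r-2}\to0$, expanding the square and applying Lemma 3.7 gives

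$$\mathbb E\|v_{k+1}\|^2\le\mathbb E\|v_k\|^2-\tau\,\mathbb ED(v_k)+C\tau\epsilon^2.$$

We have $D(v)\ge\|v\|^2/K$, and $(1-\tau/K)^N$ decays faster than every power of $n$. Iterating the inequality, and then summing it, we find

$$\sup_{N\le k\le n}\mathbb E\|v_k\|^2\lesssim\epsilon^2,\qquad\frac1n\sum_{k=N}^{n-1}\mathbb ED(v_k)\lesssim\epsilon^2.\tag{3.10}$$

The second claim of the theorem follows by convexity.

For the first, let $\zeta_k:=\mathcal S(v_k)-T(v_k)$, a martingale difference sequence, and let $B:=I-\tau H$. Then

$$v_{k+1}=Bv_k-\tau\big(R(v_k)+\zeta_k\big).$$

Since $\tau\|H\|\lesssim\tau/\delta\to0$, we have $0\preceq B\preceq(1-\tau/K)I$. Solving the recursion from time $N$ gives

$$\bar x-y=\frac2n\sum_{k=2N+1}^nB^{k-N}v_N-\frac2n\sum_{k=N}^{n-1}B_k\big(R(v_k)+\zeta_k\big),$$

where each $B_k$ is $\tau$ times a sum of distinct powers of $B$. Thus $B_k$ commutes with $H$ and $0\preceq B_k\preceq H^{-1}$. Consequently, $\|B_kw\|_H\le\|w\|_*$ for all $w$.

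The expected $H$-norm of the first sum decays faster than every power of $n$. For the second, we use the triangle inequality on the terms $R(v_k)$ and orthogonality on the terms $\zeta_k$. By Lemma 3.7 and (3.10),

$$\begin{aligned}\mathbb E\|\bar x-y\|_H&\lesssim\frac{\sqrt L}h\epsilon^2+h^2\epsilon+n^{-1/2}\Big(h^{2-m}+\frac\gamma\delta\epsilon^2\Big)^{1/2}\\&\lesssim h^{r+1}\Big(L^{5/2}h^{r-2}+Lh+\big(1+L^3h^{2r-4}\big)^{1/2}\Big).\end{aligned}$$

The last bracket is bounded because $r>2$. Item 2 of Lemma 3.6 finishes the proof. □

### 3.3 Convergence Rates

*Proof of Theorem 3.1.* By (3.2) and Theorems 3.2 and 3.5,

$$\mathbb E|\hat x_n-x^\star|_{h_n}\lesssim h_n^{r+1},\qquad\mathbb E\|\hat x_n-x^\star\|^2\lesssim(\log n)^2h_n^{2r}\lesssim h_n^{r+2}.$$

The first estimate bounds the distance. Proposition 2.3 bounds the objective error and the violation. □

The restriction $r>2$ entered only through the tracking error. It disappears if the samples are stored.

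**Theorem 3.8.** *Let $r>0$, and suppose that $f$ is known. In Algorithm 1, replace $\bar x^i$ by the minimizer of*
$$\hat F(x):=f(x)+\frac{\delta_i}n\sum_{k=0}^{n-1}\exp\Big(\frac{\langle a^k,x\rangle+b^k}{\delta_i}\Big).$$
*Then the two errors in Theorem 3.1, divided by the rates stated there, are bounded in probability as $n\to\infty$, uniformly over $\mathcal C$.*

*Proof.* Fix $\delta=\delta_i$. The vector $\nabla\hat F(y)$ has mean zero. By Lemma 3.6,

$$\mathbb E\|\nabla\hat F(y)\|_*^2\lesssim h^{2-m}/n\asymp h^{2r+2}.\tag{3.11}$$

Consider the samples that come from $\nu_j$ with $\|z\|\le h$. Since $nh^m\to\infty$, with probability tending to one there are at least $cnh^{m_j}$ of them for every $j\ge1$. By (3.3) and (3.5), each has $\omega\gtrsim h^{-m_j}$. Each also has $|\langle a,v\rangle|\lesssim\delta$ whenever $|v|_h\le h$. For such $v$ and all $w$, therefore,

$$w^\top\nabla^2\hat F(y+v)\,w\ge\frac{\|w\|^2}K+\frac c{h^2}\sum_j\big(|\langle a_j^\star,w\rangle|-Ch\|w\|\big)_+^2\gtrsim|w|_h^2.$$

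It follows that

$$\hat F(y+v)-\hat F(y)\ge c|v|_h^2-C\|\nabla\hat F(y)\|_*|v|_h\qquad\text{for }|v|_h\le h.$$

Fix $t>0$, so that $th^{r+1}\le h$ for large $n$. By (3.11), the right-hand side is positive on the sphere $|v|_h=th^{r+1}$, except with probability $O(t^{-2})$. By convexity, the minimizer then lies inside this sphere. Theorem 3.2 and Proposition 2.3 conclude the proof. □

## 4 Lower Bounds

### 4.1 Arbitrary Methods

**Theorem 4.1.** *Let $m\ge6$, $d\ge2$ and $r>0$, and let $K$ be large enough in terms of $d,m,r$. For large $n$, every estimator $\hat x$ based on $n$ sampled constraints and full knowledge of $f$ satisfies*

$$\sup_{\mathcal C}\ \mathbb P\Big(\|\hat x-x^\star\|\ge c\,n^{-\frac{r+1}{2r+m}}\Big)\ge\frac14,$$

$$\sup_{\mathcal C}\ \mathbb P\Big((f(\hat x)-f^\star)_++V(\hat x)\ge c\,n^{-\frac{r+2}{2r+m}}\Big)\ge\frac14.$$

We compare two problems. Problem 0 is Example 1.1, with $a$ padded by zeros if $d>2$. Fix a smooth $\chi\colon\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. For small $h>0$, problem 1 has the same $f$, $\xi$ and $a$, but

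$$b(\xi)=-\|\xi\|^2+\kappa(\xi_1)\,\chi\Big(\frac{\|\xi'\|^2}{h^2}\Big),\qquad\kappa(\xi_1):=h^{r+2}\Big(1+\frac{\xi_1}h\Big)\chi\Big(\frac{\xi_1}h\Big).$$

**Lemma 4.2.** *For $m\ge6$, the densities $p_0,p_1$ of one observation in the two problems satisfy $\int(\sqrt{p_0}-\sqrt{p_1})^2\lesssim h^{2r+m}$.*

*Proof.* An observation is equivalent to the pair $(\xi_1,t)$, where $t=-b-\xi_1^2$. Condition on $\xi_1$, and write $\kappa=\kappa(\xi_1)\in[0,2h^{r+2}]$.

In problem 0, $t=\|\xi'\|^2$ has density $\phi^2$, where $\phi(t)=c\,t_+^{(m-3)/4}$ for $t<1$. In problem 1, this variable is transformed by $t\mapsto t-\kappa\chi(t/h^2)$. For small $h$ this map is a diffeomorphism of $\mathbb R$. Its inverse $\Theta$ is the identity outside $(-h^2,h^2)$, and

$$|\Theta(t)-t|\le\kappa,\qquad|\Theta'-1|\lesssim\kappa/h^2.$$

The square root of the new density is $(\phi\circ\Theta)\sqrt{\Theta'}$. By Cauchy–Schwarz,

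$$|\phi(\Theta(t))-\phi(t)|^2\le\kappa\int_{t-\kappa}^{t+\kappa}\phi'^2.$$

Integrating over $|t|\le h^2$ gives

$$\int\big((\phi\circ\Theta)\sqrt{\Theta'}-\phi\big)^2\lesssim\kappa^2\int_0^{2h^2}t^{\frac{m-7}2}\,dt+\frac{\kappa^2}{h^4}\int_0^{h^2}t^{\frac{m-3}2}\,dt\lesssim\kappa^2h^{m-5}.$$

The first integral converges because $m\ge6$. Since $\kappa=0$ for $|\xi_1|\ge h$, integrating over $\xi_1$ gives $O(h\cdot h^{2r+4}h^{m-5})=O(h^{2r+m})$. □

*Proof of Theorem 4.1.* The perturbation of $b$ has the form $h^{r+2}\Psi(\xi/h)$, with $\Psi$ fixed, smooth and compactly supported. Its $C^{r+2}$ norm is bounded and its Hessian is $O(h^r)$. So $\nabla^2b\preceq-I$ for small $h$.

By the intermediate value theorem, there is $\lambda\in[1,2]$ such that

$$\lambda=1+h^{r+2}+\theta^2,\qquad\text{where }\theta:=\frac{h^{r+1}}{2+\lambda}.$$

Set $x^{(1)}:=(1-\lambda,-\lambda\theta,0,\dots,0)$ and $\xi^\star:=(\theta,0)$. Near $\xi^\star$, both cutoffs equal one, and direct substitution gives

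$$g(x^{(1)},\xi)=-\|\xi-\xi^\star\|^2.$$

Concavity then gives $g(x^{(1)},\xi)\le-\frac12\|\xi-\xi^\star\|^2$ everywhere. Also, $\nabla f(x^{(1)})+\lambda a(\xi^\star)=0$. So $x^{(1)}$ solves problem 1. The chart $z\mapsto\xi^\star+z/2$ shows that problem 1 lies in $\mathcal C$ for a $K$ independent of $h$. The same holds for problem 0, whose solution is $0$.

The two solutions are at distance at least $\lambda\theta\ge h^{r+1}/3$. So the open balls of radius $h^{r+1}/6$ around them are disjoint.

Let $\ell_i(x)$ denote $(f(x)-f^\star)_++V(x)$ in problem $i$. The point $x^{(1)}$ minimizes $f+\lambda g(\cdot,\xi^\star)$, and problem 0 has optimal value zero. Hence, for all $x$,

$$\ell_0(x)+2\ell_1(x)\ge f(x)+\lambda g(x,\xi^\star)\ge f(x^{(1)})\ge\lambda-1\ge h^{r+2}.$$

So the sets $\{\ell_i<h^{r+2}/3\}$, $i=0,1$, are disjoint as well.

Take $h=c\,n^{-1/(2r+m)}$ with $c$ small. By Lemma 4.2, the laws of the two samples have total variation distance at most $1/2$. Proposition 2.4 gives both claims. □

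### 4.2 The Scenario Approach

Let $x_n^{\rm sc}$ minimize $f$ subject to the $n$ sampled constraints.

**Proposition 4.3.** *For every problem in $\mathcal C$ with $m_j=m$ for some $j$, we have $V(x_n^{\rm sc})\ge cn^{-2/m}$ with probability at least $c$. In Example 1.1, we also have $\|x_n^{\rm sc}-x^\star\|\ge cn^{-1/m}$ with probability at least $c$.*

*Proof.* Put $t=n^{-1/m}$. With probability at least $(1-Ct^m)^n\ge c$, no sample comes from $\nu_j$ with $\|z\|\le t$. Choose a bounded $v$ with $\langle a_j^\star,v\rangle=1$ and $\langle a_i^\star,v\rangle=-\theta$ for $i\ne j$, where the constant $\theta>0$ is so small that $\langle\nabla f(x^\star),v\rangle\le-\lambda_j^\star/2$.

For small $c$, the point $x^\star+ct^2v$ satisfies all sampled constraints. Indeed, those from $\nu_j$ and $\nu_0$ have slack at least $t^2/(2K)$ at $x^\star$, and (2.1) handles the others. Hence $f^\star-f(x_n^{\rm sc})\gtrsim t^2$. The first claim follows because every $x$ satisfies

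$$f(x)\ge f^\star-\sum_i\lambda_i^\star g_i(x,0)\ge f^\star-CV(x).$$

In Example 1.1, with probability at least $c$, exactly one sample has $\|\xi\|\le4t$, and it satisfies $\xi_1\ge t$ and $\|\xi\|\le2t$. Under this constraint alone, the minimizer is

$$x=(1-\lambda,-\lambda\xi_1),\qquad\lambda=\frac{1-\|\xi\|^2}{1+\xi_1^2}.$$

It has $x_1\le8t^2$ and $t/2\le|x_2|\le2t$. Every other sample has norm $s>4t$, so its constraint value at $x$ is at most $8t^2+2ts-s^2\le0$. Thus $x=x_n^{\rm sc}$. □

**Remark 4.4 (Uniform nondegeneracy is needed).** The uniform slack in item 1 of standing assumption 2 cannot be dropped. Let $m$ be even, and minimize $\frac12(x-1)^2$ on $\mathbb R$ subject to $x\le Y$ a.s. Let $Y$ have density proportional to

$$1_{[0,1]}(s)+(s+t)^{m/2-1}1_{[-t,1]}(s).$$

Using the chart $Y=-t+\|z\|^2$ on $\mathbb R^m$, this problem meets all assumptions uniformly in small $t$, except that the slack under $\nu_0$ is only $t$. Conditioning on $Y\ge0$ gives a problem in $\mathcal C$, with the chart $Y=\|z\|^2$ on $\mathbb R^2$.

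The two solutions are $-t$ and $0$, and the two laws differ by $O(t^{m/2})$ in total variation. Taking $t=cn^{-2/m}$ in Proposition 2.4 shows that no method has distance error $o(n^{-2/m})$ uniformly over such problems, however large $r$ is.

## 5 Summary and Outlook

For smooth, uniformly nondegenerate problems with $m\ge6$ and $d\ge2$, we determined the minimax rates for solving (P) from sampled constraints. When $r>2$, penalty SGD attains them in a single pass, without a Hoffman inequality or an integrable multiplier. Solving the sampled problem exactly is polynomially slower.

Several questions remain open. We have no matching lower bound for $m\le5$, and we do not know whether one pass with $O(d)$ memory attains the rates for $r\le2$. Algorithm 1 needs $m$, $r$ and $n$ in advance. Our expansion of the penalty path also relies on linear independence and strict complementarity.
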